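# Behaviour of Independence Tests under Dilution: Linear, Cubic, or Unbounded Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much harder dependence can become to detect when the dependent observations form only a fraction $\tau$ of the sample, and the rest come from an unknown independent distribution. Consider any class of alternatives that some test detects from $n$ observations. If the independent component has the same marginals as the alternative, then $O(n/\tau^2)$ observations suffice, even when the exact fraction is unknown. If it shares only one marginal, the worst-case cost is of order $n^3\log(1/\tau)/\tau^2$. Both rates are sharp up to universal constants. If it shares neither marginal, detection can be impossible, but the cost is polynomial whenever the original test also rules out dependence caused by a binary hidden variable. No assumption is made on the sample spaces, on the distributions, or on the form of the test.

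---

## 1 Introduction

In many samples, only some of the pairs $(x,y)$ carry the dependence of interest. Records may be wrongly linked, labels may be wrong, or a sensor may return background noise. The data then follow a mixture

$$M=tP+(1-t)R,\qquad \tau\le t\le 1, \tag{1.1}$$

where $P$ is dependent and $R$ is a product distribution.

Gretton, Smola, Bousquet, Herbrich, Schölkopf and Logothetis [10, Theorem 9] use this mixture to show that every independence test fails at a fixed sample size once $t$ is small enough. They also prove exponential bounds for their constrained covariance (COCO), and suggest that dependence testing in general is free of slow rates. These two points raise a quantitative question. If a form of dependence can be detected from $n$ observations, how many are needed after dilution?

When $R$ has the marginals of $P$, every covariance is multiplied by $t$, so a guarantee based on COCO survives with $1/\tau^2$ times as much data. A general test has no such linearity. It might check whether the points lie on a polynomial curve, and lose all its power to one bad pair. Nor can we simply run it on every subsample. There are exponentially many subsamples, and each may have a constant probability of false rejection.

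We answer the question for all tests at once. The worst-case cost depends on how many marginals $R$ shares with $P$.

| Marginals shared | Observations needed in the worst case |
|---|---|
| both | $\Theta(n/\tau^2)$ |
| one | $\Theta(n^3\log(1/\tau)/\tau^2)$ |
| neither | $\infty$ |

Section 3 proves the first upper bound, which is our main result. An explicit transformation makes any test tolerate dilution while keeping its error guarantee. Section 4 gives the lower bounds. It also shows that the transformation cannot be made efficient, and cannot handle dilution that depends on the values observed. Section 5 proves the cubic upper bound. It then shows that the last row becomes polynomial if the original test is valid for mixtures of two product distributions.

Optimal sample sizes for independence testing are known for particular classes, including smooth densities [12, 5, 2] and finite alphabets [8]. The general characterisation of testability in [13] concerns a single experiment, and does not compare noise levels. Misclassification and dilution have been studied for $2\times2$ tables [7], for Gaussian mixtures [4], and for a specific test in a contamination model [15]. Less-noisy comparisons [16] control divergences between outputs of known channels.

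The closest general results that we know concern learning: tolerance of label noise [3], mutually contaminated classes [19], and the reductions of [11]. The last of these run a learner on many candidate samples and validate its outputs on fresh data. Section 5 adapts this idea to tests, where it gives the cubic rate. The linear rate needs a different argument. It uses reverse hypercontractivity [6, 17], which was applied to converse bounds for testing in [14]. One step passes from moment bounds to a test; see [1] for a related result on Gaussian shifts.

## 2 Definitions and Background

Let $\mathcal X,\mathcal Y$ be measurable spaces. For a distribution $P$ on $\mathcal X\times\mathcal Y$, write $\bar P=P_x\otimes P_y$ for the product of its marginals. We write $Dh=\int h\,dD$ for a signed measure $D$. The letters $C,c$ without subscripts, and the constants implicit in $O(\cdot)$ and $\asymp$, are universal.

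**Definition 1 (Sample complexity).** A test on $n$ observations is a measurable function $\Delta$ with values in $[0,1]$, giving the probability of rejection. It *detects $P$ with error $\delta$* if $P^n(1-\Delta)\le\delta$, and $Q^n\Delta\le\delta$ for every product distribution $Q$. For a class $\mathcal P$, let $n^*(\mathcal P)$ be the least $n$ for which one test detects every $P\in\mathcal P$ with error $1/4$.

**Definition 2 (Dilution).** For $k\in\{0,1,2\}$ and $\tau\in(0,1]$, let $\mathcal D_k(\mathcal P,\tau)$ consist of all mixtures (1.1) in which $P\in\mathcal P$ and the product distribution $R$ shares at least $k$ marginals with $P$. Set

$$W_k(n,\tau)=\sup\{n^*(\mathcal D_k(\mathcal P,\tau)):\ n^*(\mathcal P)\le n\},$$

where the supremum is over all spaces and classes.

Our results combine into the following statement. Theorems 6 and 12 give the upper bounds, and Theorem 7 gives the lower bounds.

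**Theorem 3 (Cost of dilution).** *For all $n\ge C$ and $0<\tau\le1/8$,*

$$W_2(n,\tau)\asymp\frac n{\tau^2},\qquad W_1(n,\tau)\asymp\frac{n^3\log(1/\tau)}{\tau^2},\qquad W_0(n,\tau)=\infty .$$

We need one background inequality. It is a form of reverse hypercontractivity [6, 17], and a short proof is given in Appendix A.1.

**Lemma 4 (Reverse hypercontractivity).** *Let $(s_i,s_i')$, $i\le N$, be independent pairs of finite-valued random variables. Suppose that $\Pr(s_i'=b\mid s_i)\ge\frac12\Pr(s_i'=b)$ for all $i$ and $b$. Then for every $g\ge0$,*

$$\mathbf E\,\frac1{\mathbf E[g(s')\mid s]}\le\Big(\mathbf E\sqrt{g(s')}\Big)^{-2}.$$

## 3 A Test for Diluted Dependence

We first treat two groups of observations, each an unknown mixture of the same two unknown distributions.

**Theorem 5 (Mutually contaminated samples).** *Let $\mathcal Z$ be a measurable space and $\Delta:\mathcal Z^n\to[0,1]$ a test. Let $0<\delta\le1/4$, $0<\tau\le1$, and*

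$$N\ge10^5\,(n+\log(1/\delta))/\tau^2 .$$

*There is a test $\Delta'$ on $(\mathcal Z\times\{\pm1\})^N$ with the following properties.*

1. *For every fixed $z\in\mathcal Z^N$, if the labels $\sigma_1,\dots,\sigma_N$ are independent fair signs, then $\Delta'$ rejects with probability at most $\delta$.*
2. *Let $P,Q$ satisfy $P^n(1-\Delta)\le\delta$ and $Q^n\Delta\le\delta$, and let $a,b\in[0,1]$ satisfy $|a-b|\ge\tau$. Let $(z_i,\sigma_i)$ be i.i.d., with $\sigma_i$ a fair sign and*
$$z_i\mid\sigma_i=1\ \sim\ aP+(1-a)Q,\qquad z_i\mid\sigma_i=-1\ \sim\ bP+(1-b)Q .$$
*Then $\Delta'$ rejects with probability at least $1-\delta$.*

The idea is to look at random subsamples without using the labels. Either confident rejection or confident acceptance by $\Delta$ must be rare. The rare event would become likely if we could subsample from $P$ alone, or from $Q$ alone. Its probability under these unavailable schemes is a polynomial in the conditional means of the labels, and we use the labels to detect that this polynomial is large.

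*Proof.* Replace $\Delta$ by the majority vote $\Delta_1$ of 201 independent copies, which uses $n_1=201n$ observations. Since $4\delta(1-\delta)\le\delta^{1/5}$ for $\delta\le1/4$, its errors on $P$ and $Q$ are at most $(4\delta(1-\delta))^{201/2}\le\delta^{20}$. Put

$$p=\tau^2/80,\qquad\epsilon=2^{-17}\delta^8 ,$$

and let $\beta$ be the law of $N$ independent Bernoulli$(p)$ variables.

*Step 1: a rare event.* Fix $z$. For $\xi\in\{0,1\}^N$, let $\Phi(\xi)$ be the value of $\Delta_1$ on the first $n_1$ points $z_i$ with $\xi_i=1$. Set $\Phi(\xi)=0$ if there are too few such points. For $\omega\in\{0,1\}^N$, obtain $\xi$ by keeping each 1 of $\omega$ independently with probability $1/2$. Define

$$G(\omega)=\mathbf E[\Phi(\xi)\mid\omega],\qquad A_+=\{G\ge1-\epsilon\},\qquad A_-=\{G\le\epsilon\}.$$

Let $A$ be whichever of $A_\pm$ has smaller $\beta$-measure, taking $A_+$ in a tie. We claim that

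$$\beta(A)\le\delta^2/16 . \tag{3.1}$$

We may assume both sets are nonempty. Draw $\omega\sim\beta$ and then $\xi$. Let $\omega'$ be a conditionally independent copy of $\omega$ given $\xi$. The pairs $(\omega_i,\omega_i')$ are independent, and

$$\Pr(\omega_i'=1\mid\omega_i)\ge\frac{p/2}{1-p/2}\ge\frac p2,\qquad
\Pr(\omega_i'=0\mid\omega_i)\ge\frac12\cdot\frac{1-p}{1-p/2}\ge\frac{1-p}2 .$$

By Lemma 4, the function $q(\omega)=\Pr(\omega'\in A_-\mid\omega)$ satisfies $\mathbf E[1/q]\le\beta(A_-)^{-2}$. The Cauchy–Schwarz inequality gives $\beta(A_+)^2\le\mathbf E[\mathbb I_{A_+}q]\,\mathbf E[1/q]$. Hence

$$\begin{aligned}
\beta(A_+)^2\beta(A_-)^2&\le\Pr(\omega\in A_+,\ \omega'\in A_-)\\
&\le\mathbf E[\mathbb I_{A_+}(\omega)(1-\Phi(\xi))]+\mathbf E[\mathbb I_{A_-}(\omega')\Phi(\xi)]\le2\epsilon ,
\end{aligned}$$

because $(\omega',\xi)$ has the same law as $(\omega,\xi)$. Taking fourth roots proves (3.1).

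*Step 2: the test and its level.* Expand the indicator of $A$ in the orthonormal product basis of $L_2(\beta)$:

$$\mathbb I_A(\omega)=\sum_{I\subseteq\{1,\dots,N\}}\hat A_I\prod_{i\in I}\frac{\omega_i-p}{\sqrt{p(1-p)}},\qquad\sum_I\hat A_I^2=\beta(A). \tag{3.2}$$

For $v\in\mathbb R^N$ set

$$f_j(v)=\sum_{|I|=j}\hat A_I\prod_{i\in I}v_i,\qquad g(v)=\sum_{j=0}^Nf_j(v)^2 .$$

Let $\sigma'$ be obtained by flipping each label independently with probability $1/3$. The test $\Delta'$ rejects when

$$U:=\mathbf E[g(\sigma')\mid z,\sigma]\ \ge\ \delta/16 .$$

The statistic $U$ is a measurable function of $\sigma$ and of finitely many values of $\Delta$.

If $\sigma$ is uniform, then so is $\sigma'$, and $\mathbf E[U\mid z]=\beta(A)$. Property 1 follows from (3.1) and Markov's inequality.

*Step 3: pure subsamples.* Now assume the model in property 2. Introduce hidden indicators $u_i$, with $u_i=1$ if $z_i$ was drawn from $P$ and $u_i=0$ if it was drawn from $Q$. Put $\kappa=(a+b)/2$ and $d=(a-b)/2$. Both $\kappa$ and $1-\kappa$ are at least $|d|\ge\tau/2$. Given $(u,z)$, the labels are independent, with means

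$$\theta_i=\frac{d\,(u_i-\kappa)}{\kappa(1-\kappa)} .$$

Let $\beta_+$ and $\beta_-$ be the product measures on $\{0,1\}^N$ with respective means

$$\frac{p\,u_i}\kappa=p(1+\lambda_+\theta_i),\qquad\frac{p(1-u_i)}{1-\kappa}=p(1+\lambda_-\theta_i). \tag{3.3}$$

Here $\lambda_+=(1-\kappa)/d$ and $\lambda_-=-\kappa/d$, so $|\lambda_\pm|\le2/\tau$. The means lie in $[0,1]$ because $p\le\tau/2$.

Draw $(u,z)$, then $\omega\sim\beta_+$, and then $\xi$. The number of selected points is $\mathrm{Bin}(N,p/2)$, and given their positions these points are i.i.d. from $P$. With $\beta_-$ the same holds for $Q$. Since $Np/2\ge\max\{2n_1,160\log(1/\delta)\}$, Chernoff's bound shows that fewer than $n_1$ points are selected with probability at most $\delta^{20}$. Therefore

$$\mathbf E\int(1-G)\,d\beta_+\le2\delta^{20},\qquad\mathbf E\int G\,d\beta_-\le\delta^{20}.$$

Call $(u,z)$ *good* if $\beta_+(A_+)\ge1/2$ and $\beta_-(A_-)\ge1/2$. If it is not good, one of the two integrals exceeds $\epsilon/2$. This has probability at most $6\delta^{20}/\epsilon\le\delta/2$.

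*Step 4: power.* Condition on a good $(u,z)$. Choose $\lambda=\lambda_\pm$ according to whether $A=A_\pm$, and put $r=3\lambda\sqrt{p/(1-p)}$. Then $r^2\le36/79<1/2$. The $\sigma_i'$ are independent with means $\theta_i/3$, so $\mathbf Ef_j(\sigma')=3^{-j}f_j(\theta)$. Integrating (3.2) with the means (3.3) gives

$$\frac12\le\beta_\pm(A)=\sum_jr^j\,\mathbf Ef_j(\sigma')\le\sqrt2\ \mathbf E\sqrt{g(\sigma')},$$

where the last step is the Cauchy–Schwarz inequality in $j$.

Each value of $\sigma_i'$ has probability at least $1/3$ given $\sigma_i$, and marginal probability at most $2/3$. Lemma 4 therefore applies, and gives $\mathbf E[1/U]\le8$. By Markov's inequality, $\Pr(U<\delta/16)\le\delta/2$. Adding the probability that $(u,z)$ is not good proves property 2. □

**Theorem 6 (Every independence test can be made to tolerate dilution).** *Let $\Delta$ be a test on $n$ observations, and let $0<\delta\le1/4$ and $0<\tau\le1$. There is a test on $O((n+\log(1/\delta))/\tau^2)$ observations with the following property. Whenever $\Delta$ detects $P$ with error $\delta$, the new test detects $tP+(1-t)\bar P$ with error $\delta$ for every $t\in[\tau,1]$.*

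*Proof.* From two observations $(x,y),(x',y')$ and a fair sign $\sigma$, form $z=(x,y)$ if $\sigma=1$ and $z=(x,y')$ if $\sigma=-1$. Apply Theorem 5 to $N$ independent labelled points of this kind.

Under a product distribution, $\sigma$ is independent of $z$, so property 1 gives the level. The mixture $tP+(1-t)\bar P$ has the marginals of $P$, so property 2 applies with $Q=\bar P$, $a=t$ and $b=0$. □

We note three consequences.

First, suppose $n^*(\mathcal P)\le n$, and apply Theorem 6 to a majority vote. For $N\ge Cn/\tau^2$, this gives a test on $N$ observations whose errors over $\mathcal D_2(\mathcal P,\tau)$ are at most

$$\exp(-cN\tau^2/n).$$

Thus every testable class obeys a bound of the form given for COCO in [10], with $\tau/\sqrt n$ in place of the population COCO.

Second, $\mathcal D_2(\mathcal P,\tau/2)=\mathcal D_2(\mathcal D_2(\mathcal P,\tau),1/2)$. Halving the dependent fraction therefore never costs more than a universal factor, for any class and at any level of dilution.

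Third, the proof extends to mutual independence of $m$ variables, with $m$ observations used for each labelled point.

## 4 Limitations of Tests under Dilution

### 4.1 Lower bounds on the sample size

We use a standard bound. Let $Q$ be a product distribution, and suppose that a test on $N$ observations detects every member of a finite family $(M_s)$ with error $1/4$. Then the average of the $M_s^N$ is at total variation distance at least $1/2$ from $Q^N$. Its $\chi^2$-divergence from $Q^N$ is therefore at least 1.

**Theorem 7 (Lower bounds).** *For $n\ge C$ and $0<\tau\le1/8$,*

$$W_2(n,\tau)\ge\frac{cn}{\tau^2},\qquad W_1(n,\tau)\ge\frac{cn^3\log(1/\tau)}{\tau^2},\qquad W_0(n,\tau)=\infty .$$

*Proof.* In the first two parts, $k\ge2$ is an integer, taken to be a sufficiently small constant multiple of $n$.

*Both marginals shared.* Let $x,y$ be fair signs with correlation $k^{-1/2}$. The variable $x(y-y')$, formed from two observations, has mean $\mathrm{cov}(x,y)$. By Hoeffding's inequality, $O(k)$ observations detect this distribution. After dilution with $t=\tau$, the $\chi^2$-divergence from the uniform law is $(1+\tau^2/k)^N-1$. This forces $N\ge k\log2/\tau^2$.

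*One marginal shared.* In this example most observations help to identify a key, and a few exhibit a dependence that is specified by the key. The contamination will hide the key and also mask the informative observations.

Choose a power of two $L$ with $1/(8\tau)<L\le1/(4\tau)$. Then $L\ge2$ and $L^4>1/\tau$. Let $\mathbb F$ be the field with $L$ elements, and let $\eta:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. Let $\mathcal Y=\{\pm1\}$, and let $\mathcal X$ be the disjoint union of

$$\mathcal X_1=\mathbb F^k\times\mathbb F\qquad\text{and}\qquad\mathcal X_2=\mathbb F^k\times\{\pm1\}.$$

For $s\in\mathbb F^k$, define $P_s$ as follows.

- With probability $1-1/k$, take $x=(a,\langle a,s\rangle)\in\mathcal X_1$ with $a$ uniform, and let $y$ be an independent fair sign.
- With probability $1/k$, take $x=(a,b)$ uniform on $\mathcal X_2$, and let $y=b\,\eta(\langle a,s\rangle)$.

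The marginal of $y$ is uniform. Put $h_s(x,y)=yb\,\eta(\langle a,s\rangle)$ for $x=(a,b)\in\mathcal X_2$, and $h_s=0$ on $\mathcal X_1\times\mathcal Y$.

We first show that $n^*(\{P_s\})=O(k)$. With probability at least $15/16$, a sample of size $O(k)$ contains $k+4$ points with $x\in\mathcal X_1$. Their linear equations determine $s$, except with probability at most $L^kL^{-(k+4)}\le1/16$. Let $\hat s$ be a solution, or an arbitrary value if there is none.

On $O(k)$ fresh pairs of observations, compute $h_{\hat s}(x,y)-h_{\hat s}(x,y')$. Reject if at least two of these differences are nonzero and the first two nonzero ones are positive. Under any product distribution the differences are independent and symmetric given $\hat s$, so the level is at most $1/4$. Under $P_s$ with $\hat s=s$ they are nonnegative, and each is positive with probability $1/(2k)$. The power is thus at least $3/4$ for a suitable constant.

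Now let $\mu$ give mass $1/2$ to each of $\mathcal X_1,\mathcal X_2$, uniformly within each. Since $(P_s)_x\le2L\mu$ and $2L\tau\le1/2$, the measure

$$\rho_s=\frac{\mu-\tau(P_s)_x}{1-\tau}$$

is a probability measure. The mixture $M_s=\tau P_s+(1-\tau)\,\rho_s\otimes\mathrm{Unif}(\mathcal Y)$ belongs to $\mathcal D_1(\{P_s\},\tau)$. Its density with respect to $Q=\mu\otimes\mathrm{Unif}(\mathcal Y)$ is $1+(2\tau/k)h_s$.

Orthogonality of characters gives $Q(h_sh_{s'})=\frac12\mathbb I_{s=s'}$. The average of the $M_s^N$ therefore has $\chi^2$-divergence

$$L^{-k}\big[(1+2\tau^2/k^2)^N-1\big]$$

from $Q^N$. For this to reach 1 we need $N\ge k^3\log L/(2\tau^2)\ge k^3\log(1/\tau)/(8\tau^2)$.

*Neither marginal shared.* Let $Q$ be the law of two independent Bernoulli$(q)$ variables, where $(1-q)^2=1-\tau$. Let $P$ be $Q$ conditioned on $(x,y)\ne(0,0)$, and let $R$ be the point mass at $(0,0)$. Under $P$,

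$$\mathrm{cov}(x,y)=-\frac{1-\tau}{(2-q)^2}\le-\frac15 ,$$

so $n^*(\{P\})=O(1)$. However, $\tau P+(1-\tau)R=Q$ is a product distribution. □

The last example shows that the mixture in the proof of [10, Theorem 9] need not be dependent. That theorem is unaffected. Indeed, (1.1) satisfies

$$M-\bar M=t\big[(P-\bar P)+(1-t)(P_x-R_x)\otimes(P_y-R_y)\big], \tag{4.1}$$

so a dependent $P$ is cancelled for at most one $t>0$.

### 4.2 Selective dilution and computation

Theorem 6 requires that the chance of breaking a pair does not depend on its value.

**Proposition 8 (Selective dilution).** *There is a class with $n^*=O(1)$ that has $n^*=\infty$ if $y$ may be redrawn from its marginal with a probability that is at most $1/2$, but depends on $x$ in an unknown way.*

*Proof.* For even $q$, let $\theta\in\{1,-1/2\}^q$ take each value equally often. Let $x=(i,b)$ be uniform on $\{1,\dots,q\}\times\{\pm1\}$, and let $y$ be a sign with conditional mean $b\theta_i$. All these distributions have $\mathrm{cov}(b,y)=1/4$, so together they have $n^*=O(1)$.

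Redraw $y$ with probability $1/2$ whenever $\theta_i=1$. This turns $\theta$ into a balanced vector in $\{\pm1/2\}^q$. Choose $\theta$ uniformly, fix $N$, and let $q\to\infty$. The $N$ observed indices are distinct with probability tending to one, and the corresponding signs tend to independent fair signs. Hence the total variation distance between the sample and an i.i.d. uniform sample tends to zero. □

For fixed $\delta$, the test of Theorem 6 evaluates $\Delta$ on at most $\binom Nn\le(O(1)/\tau^2)^n$ subsamples. An exponential number is necessary, however large the sample.

**Proposition 9 (Number of evaluations).** *Fix $n\ge3$, $\tau\in(0,1)$, $N$ and $K$. Suppose a procedure uses $N$ observations and accesses $\Delta$ only through $K$ adaptive evaluations. Suppose that, on all finite spaces, it detects $\tau P+(1-\tau)\bar P$ with error $1/4$ whenever $\Delta$ detects $P$ with error $1/4$. Then $K\ge\tau^{-n}/2$.*

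*Proof.* Let $\pi$ be a uniform permutation of $\{1,\dots,q\}$, and let $P$ be uniform on its graph. Let $\Delta$ reject exactly when its arguments are $n$ distinct points of the graph. Under a product distribution the $y$-values are exchangeable given the $x$-values, so the level is at most $1/n!$. Thus $\Delta$ detects $P$ for large $q$.

Let $q\to\infty$. Under both $\bar P$ and the mixture, the observations have distinct $x$-values and distinct $y$-values with probability $1-o(1)$. Averaged over $\pi$, they are then uniform over such configurations. Given the data, the indicators of having been drawn from $P$ are asymptotically independent Bernoulli$(\tau)$ variables under the mixture. Given these indicators too, $\pi$ is uniform among permutations through the indicated points.

Run the procedure with every answer set to zero. Its queries then depend only on the data and its own randomness. The probability that some true answer is nonzero is $o(1)$ under $\bar P$, and at most $K\tau^n+o(1)$ under the mixture. The two rejection probabilities therefore differ by at most $K\tau^n+o(1)$. They must differ by at least $1/2$. □

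## 5 Bounds for Unmatched Marginals

We now turn the given test into a finite class of witness functions, and maximise a discrepancy over that class, as COCO does. All random families below have a fixed finite index set and are jointly measurable. For a random family $H$ and a signed measure $D$, define the seminorm

$$\|D\|_H=\mathbf E\max_{h\in H}|Dh| .$$

**Lemma 10 (From witnesses to a test).** *Suppose that a fixed procedure uses $m$ observations from $M$ to generate a family $H$ of at most $e^B$ functions with values in $[0,1]$. If $\|M-\bar M\|_H\ge\epsilon$ for all $M\in\mathcal M$, then*

$$n^*(\mathcal M)\le C\left(\frac m\epsilon+\frac{B+\log(2/\epsilon)}{\epsilon^2}\right).$$

*Proof.* The maximum is at most 1, so it is at least $\epsilon/2$ with probability at least $\epsilon/2$. The union of $\lceil6/\epsilon\rceil$ independent copies of $H$ thus contains a function with discrepancy at least $\epsilon/2$, except with probability $e^{-3}<1/8$.

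For each $h$ in this union, average $h(x,y)-h(x,y')$ over $N$ fresh pairs of observations. Reject if some average exceeds $\epsilon/4$ in absolute value. By Hoeffding's inequality, the probability that some average deviates from its mean $(M-\bar M)h$ by $\epsilon/4$ or more is at most $2\lceil6/\epsilon\rceil e^{B-N\epsilon^2/32}$. Choose $N$ to make this at most $1/8$. □

Fix a test $\Delta$ on $n$ observations, and put $\ell=\lceil4n/\tau\rceil$. From $3\ell$ observations of $M$, form independent samples of size $\ell$ from $M$ and from $\bar M$. For a subsequence $v$ of the first and a subsequence $w$ of the second, both of length $n$, define

$$h_{v,w}(z)=\frac1n\sum_{j=1}^n\Delta(v_1,\dots,v_{j-1},z,w_{j+1},\dots,w_n).$$

For the rest of this section, $H$ is the family of all such functions. Its size is at most $\binom\ell n^2\le(5e/\tau)^{2n}$. The next lemma combines the hybrid argument [21] with enumeration in the manner of [11].

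**Lemma 11 (A witness among the subsamples).** *Let $P,S$ be probability measures with $\tau P\le M$, $\tau S\le\bar M$, and $P^n\Delta-S^n\Delta\ge1/2$. Then $\|P-S\|_H\ge1/(8n)$.*

*Proof.* We may regard each point of the first sample as drawn from $P$ with probability $\tau$, and each point of the second as drawn from $S$ with probability $\tau$. By Chebyshev's inequality, each sample contains at least $n$ such points with probability at least $1/2$.

Condition on both events, and let $v,w$ consist of the first $n$ such points in each sample. Then $(v,w)\sim P^n\otimes S^n$, and

$$\mathbf E\,(P-S)h_{v,w}=\frac1n\sum_{j=1}^n\big(P^j\otimes S^{n-j}-P^{j-1}\otimes S^{n-j+1}\big)\Delta\ge\frac1{2n}.$$

The conditioning event has probability at least $1/4$. □

### 5.1 One marginal shared

**Theorem 12 (Cubic upper bound).** *If $n^*(\mathcal P)\le n$, then $n^*(\mathcal D_1(\mathcal P,\tau))\le Cn^3\log(2/\tau)/\tau^2$.*

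*Proof.* Let $\Delta$ detect all of $\mathcal P$ with error $1/4$. If $R$ shares a marginal with $P$, then (4.1) gives $M-\bar M=t(P-\bar P)$. In particular, $\bar M=t\bar P+(1-t)R\ge\tau\bar P$. Lemma 11 with $S=\bar P$ yields $\|M-\bar M\|_H\ge\tau/(8n)$. Apply Lemma 10 with $m=3\ell$ and $B=2n\log(5e/\tau)$. □

### 5.2 Neither marginal shared

In the last example of Theorem 7, $P$ is a mixture of two product distributions. Equivalently, $x$ and $y$ are independent given a binary hidden variable. We show that a test which can exclude this explanation withstands arbitrary independent contamination at polynomial cost.

We need a version of the dense model theorem of Green, Tao and Ziegler (see [20]) for random families. The proof in Appendix A.2 follows the minimax argument of [9, 18].

**Lemma 13 (Dense models).** *Let $\mu,\rho$ be probability measures, let $F$ be a random family of functions with values in $[-1,1]$, and let $0<\epsilon<1$. For $\gamma\ge1$, call a probability measure $\tilde\rho$ a $\gamma$-model if $\tilde\rho\le\gamma\mu$ and $\|\rho-\tilde\rho\|_F\le\epsilon$.*

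*Let $F_1,\dots,F_K$ be independent copies of $F$, where $K=\lceil144\epsilon^{-4}\rceil$. Let $\Psi$ consist of the $[0,1]$-valued functions*

$$\frac12\Big(\frac1K\sum_{j=1}^K\pm f_j-b\Big)_+,\qquad f_j\in F_j,\quad b\in[-1,1]\cap K^{-1}\mathbb Z .$$

1. *If a $\gamma$-model exists for some $\gamma$, then there is a least such $\gamma$.*
2. *If $1\le\gamma\le1/\epsilon$ and no $\gamma$-model exists, then with probability at least $1/2$ some $\psi\in\Psi$ satisfies $\rho\psi\ge\gamma\,\mu\psi+\epsilon/4$.*

**Theorem 14 (Arbitrary independent contamination).** *Let $\Delta$ be a test on $n$ observations. Suppose that $P^n\Delta\ge3/4$ for all $P\in\mathcal P$, and that $S^n\Delta\le1/4$ whenever $S$ is a mixture of two product distributions. Then*

$$n^*(\mathcal D_0(\mathcal P,\tau))\le C(n/\tau)^{11}.$$

We do not claim that this exponent is sharp.

*Proof.* Write $M=tP+sR$ with $s=1-t$. Put $\mu=M_x$, $\nu=M_y$ and $\epsilon=\tau/(24n)$. Using $H$ and one further observation $(x_0,y_0)$, form the families of sections

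$$F_x=\{h(\cdot,y_0):h\in H\},\qquad F_y=\{h(x_0,\cdot):h\in H\}.$$

Generate the corresponding families $\Psi_x,\Psi_y$ of Lemma 13 independently, and set

$$H'=H\cup\{\psi\otimes\psi':\psi\in\Psi_x,\ \psi'\in\Psi_y\}.$$

This uses $O(K\ell)=O(\epsilon^{-5})$ observations, and $\log|H'|=O(Kn\log(2/\tau))=O(\epsilon^{-5})$. By Lemma 10, it suffices to prove

$$\|M-\bar M\|_{H'}\ge\epsilon^3/64 . \tag{5.1}$$

Suppose first that $s\le\epsilon$. Lemma 11 with $S=\bar M$ gives $\|P-\bar M\|_H\ge3\epsilon$. Since $\|M-P\|_H\le s$, (5.1) follows.

Now let $s>\epsilon$. Let $\gamma_x$ be the least $\gamma$ for which $R_x$ has a $\gamma$-model $\tilde R_x$ relative to $\mu$ and $F_x$. Define $\gamma_y$ and $\tilde R_y$ in the same way. Since $sR_x\le\mu$ and $sR_y\le\nu$, both numbers exist and are at most $1/s$.

*Case 1: $s\gamma_x\gamma_y\le1$.* Put $\tilde R=\tilde R_x\otimes\tilde R_y$ and $S=(\bar M-s\tilde R)/t$. The measures $\mu'=\tilde R_x/\gamma_x$ and $\nu'=s\gamma_x\tilde R_y$ satisfy $\mu'\le\mu$ and $\nu'\le\nu$. Moreover,

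$$tS=(\mu-\mu')\otimes\nu+\mu'\otimes(\nu-\nu').$$

Thus $S$ is a mixture of two product distributions, and $\tau S\le\bar M$. Lemma 11 gives $t\|P-S\|_H\ge3\epsilon$.

Next, $R-\tilde R=(R_x-\tilde R_x)\otimes R_y+\tilde R_x\otimes(R_y-\tilde R_y)$. Using $sR_y\le\nu$ and $s\tilde R_x\le\mu$, we obtain

$$s\|R-\tilde R\|_H\le\|R_x-\tilde R_x\|_{F_x}+\|R_y-\tilde R_y\|_{F_y}\le2\epsilon .$$

Since $M-\bar M=t(P-S)+s(R-\tilde R)$, we conclude that $\|M-\bar M\|_H\ge\epsilon$.

*Case 2: $s\gamma_x\gamma_y>1$.* Both $\gamma_x$ and $\gamma_y$ then exceed 1. Choose $\gamma\in[1,\gamma_x)$ and $\gamma'\in[1,\gamma_y)$ with $s\gamma\gamma'\ge1$. Both are below $1/\epsilon$. By Lemma 13, with probability at least $1/4$ there are $\psi\in\Psi_x$ and $\psi'\in\Psi_y$ such that

$$\begin{aligned}
M(\psi\otimes\psi')&\ge s\,(R_x\psi)(R_y\psi')\\
&\ge s\,(\gamma\,\mu\psi+\epsilon/4)(\gamma'\nu\psi'+\epsilon/4)\ \ge\ (\mu\psi)(\nu\psi')+\epsilon^3/16 .
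\end{aligned}$$

On this event, the constrained covariance of $M$ over $\Psi_x,\Psi_y$ is at least $\epsilon^3/16$. This proves (5.1). □

## A Proofs

### A.1 Reverse hypercontractivity

We prove Lemma 4. By adding a constant and passing to the limit, we may assume $g>0$.

First let $N=1$, and normalise so that $\mathbf Eg(s')=1$. Let $\nu$ be the law of $s'$, and let $T$ be the transition kernel from $s$ to $s'$. By assumption, $T=\frac12\nu+\frac12T'$ for a Markov kernel $T'$, which also maps the law of $s$ to $\nu$. Put $u=\sqrt{T'g}$. Then $\mathbf Eu^2=1$, and $\mathbf Eu\ge\mathbf E\sqrt g$ by Jensen's inequality. We have

$$\frac1{Tg}=\frac2{1+u^2}=1-\frac{u^2-1}2+\frac{(u-1)^2(u+1)^2}{2(1+u^2)}\le1-\frac{u^2-1}2+(u-1)^2 .$$

Taking expectations gives $\mathbf E[1/Tg]\le3-2\mathbf Eu\le(\mathbf Eu)^{-2}$, as required.

For general $N$, write the kernel as $T_1\otimes T_*$, where $T_*$ acts on coordinates $2,\dots,N$. Put $g_*=(\mathbf E_{s_1'}\sqrt g)^2$. The case $N=1$, followed by Minkowski's integral inequality, gives

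$$\mathbf E_{s_1}\frac1{T_1T_*g}\le\Big(\mathbf E_{s_1'}\sqrt{T_*g}\Big)^{-2}\le\frac1{T_*g_*}.$$

Apply the induction hypothesis to $g_*$, and note that $\mathbf E\sqrt{g_*}=\mathbf E\sqrt g$. □

### A.2 Dense models

We prove Lemma 13. Let $\mathcal V$ be the set of functions $\varphi=\mathbf Ef$, where $f$ is a measurable, possibly randomised, selection from $F\cup(-F)$. This set is convex, and $\|D\|_F=\sup_{\varphi\in\mathcal V}D\varphi$. The set

$$\mathcal C_\gamma=\{r:\ 0\le r\le\gamma,\ \mu r=1\}$$

is convex and weakly compact in $L_2(\mu)$. The map $r\mapsto\|\rho-r\mu\|_F$ is weakly lower semicontinuous. The densities of $\gamma$-models therefore form nested weakly compact sets. Intersecting the nonempty ones proves part 1.

For part 2, the minimum of $\|\rho-r\mu\|_F$ over $\mathcal C_\gamma$ exceeds $\epsilon$. The function $(r,\varphi)\mapsto\rho\varphi-\mu(r\varphi)$ is affine and continuous in each argument, both domains are convex, and $\mathcal C_\gamma$ is compact. The minimax theorem thus gives one $\varphi\in\mathcal V$ with

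$$\rho\varphi>\mu(r\varphi)+\epsilon\qquad\text{for all }r\in\mathcal C_\gamma .$$

Choose $b\in[-1,1]$ with $\mu(\varphi>b)\le1/\gamma\le\mu(\varphi\ge b)$. Take $r\in\mathcal C_\gamma$ equal to $\gamma$ on $\{\varphi>b\}$ and to zero on $\{\varphi<b\}$. Then $\mu(r\varphi)=b+\gamma\,\mu(\varphi-b)_+$, and so

$$\rho(\varphi-b)_+\ge\rho\varphi-b>\gamma\,\mu(\varphi-b)_++\epsilon . \tag{A.1}$$

Apply the selection defining $\varphi$ independently to $F_1,\dots,F_K$, and let $\varphi_K$ be the average of the results. At each point, $\mathbf E|\varphi_K-\varphi|\le K^{-1/2}$. By Markov's inequality, with probability at least $1/2$,

$$(\rho+\gamma\mu)\,|\varphi_K-\varphi|\le2(1+\gamma)K^{-1/2}.$$

On this event, replace $\varphi$ by $\varphi_K$ and round $b$ to the grid. The difference $\rho(\varphi-b)_+-\gamma\,\mu(\varphi-b)_+$ changes by at most

$$3(1+\gamma)K^{-1/2}\le\frac6{\epsilon\sqrt K}\le\frac\epsilon2 .$$

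By (A.1) it remains at least $\epsilon/2$. Dividing by two gives the required $\psi$. □

## References

[1] Adaptive minimax detection of heterogeneous Gaussian blocks. Preprint, arXiv:2612.47594.

[2] M. Albert, B. Laurent, A. Marrel, and A. Meynaoui. Adaptive test of independence based on HSIC measures. *Ann. Statist.*, 50, 2022.

[3] D. Angluin and P. Laird. Learning from noisy examples. *Machine Learning*, 2, 1988.

[4] E. Arias-Castro, R. Huang, and N. Verzelen. Detection of sparse positive dependence. *Electron. J. Stat.*, 14, 2020.

[5] T. B. Berrett, I. Kontoyiannis, and R. J. Samworth. Optimal rates for independence testing via U-statistic permutation tests. *Ann. Statist.*, 49, 2021.

[6] C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 180, 1982.

[7] I. Bross. Misclassification in 2×2 tables. *Biometrics*, 10, 1954.

[8] I. Diakonikolas and D. M. Kane. A new approach for testing properties of discrete distributions. In *FOCS*, 2016.

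[9] W. T. Gowers. Decompositions, approximate structure, transference, and the Hahn–Banach theorem. *Bull. London Math. Soc.*, 42, 2010.

[10] A. Gretton, A. Smola, O. Bousquet, R. Herbrich, B. Schölkopf, and N. Logothetis. Behaviour and convergence of the constrained covariance. Technical Report 130, MPI for Biological Cybernetics, 2004.

[11] M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. In *COLT*, 2022.

[12] Yu. I. Ingster. An asymptotically minimax test of the hypothesis of independence. *J. Soviet Math.*, 44, 1989.

[13] M. Larsson, J. Ruf, and A. Ramdas. A complete characterization of testable hypotheses. arXiv:2601.05217, 2026.

[14] J. Liu, R. van Handel, and S. Verdú. Second-order converses via reverse hypercontractivity. *Math. Stat. Learn.*, 2, 2019.

[15] O. Lopez, X. Milhaud, and P. Vandekerkhove. Testing independence in contamination models. arXiv:2610.35028, 2026.

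[16] A. Makur and Y. Polyanskiy. Comparison of channels: criteria for domination by a symmetric channel. *IEEE Trans. Inform. Theory*, 64, 2018.

[17] E. Mossel, K. Oleszkiewicz, and A. Sen. On reverse hypercontractivity. *Geom. Funct. Anal.*, 23, 2013.

[18] O. Reingold, L. Trevisan, M. Tulsiani, and S. Vadhan. Dense subsets of pseudorandom sets. In *FOCS*, 2008.

[19] C. Scott, G. Blanchard, and G. Handy. Classification with asymmetric label noise: consistency and maximal denoising. In *COLT*, 2013.

[20] T. Tao and T. Ziegler. The primes contain arbitrarily long polynomial progressions. *Acta Math.*, 201, 2008.

[21] A. C. Yao. Theory and applications of trapdoor functions. In *FOCS*, 1982.
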